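# A Laman-Type Criterion for Convergence of Newton's Method to Degenerate Solutions of Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Newton's method for a smooth reformulation of the nonlinear complementarity problem, near a solution that violates strict complementarity. Oberlin and Wright proved convergence with rate 1/2 from a starlike domain under a 2-regularity hypothesis. Their sufficient condition for this domain to contain almost every direction can hold only if there are at most two biactive indices. We treat any number of biactive indices, assuming a strongly semismooth Jacobian and either a rank condition or a generic second derivative. Up to a null set, we determine all 2-regular directions in the null space. There are only two obstructions: failure of a counting condition, and a symmetry among certain minors. When neither occurs, Newton's method and its overrelaxed variant converge from domains containing almost every direction. For a rational Jacobian, this criterion can be tested in polynomial time. It holds at every strongly regular degenerate solution, and at every semistable degenerate solution of a monotone problem. A b-regular solution, by contrast, can repel the iterates from an open cone. The main tool is an independence theorem for quadratic forms in pairs of linear functionals, which contains Laman's theorem on planar rigidity.

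**Keywords** Newton's Method · Singular Solutions · Nonlinear Complementarity Problems · 2-regularity · Principal Minors

**Mathematics Subject Classification** 65H10 · 90C33 · 15A15

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^n$, and let $x^*$ solve the nonlinear complementarity problem

$$\mathrm{NCP}(f):\qquad x\ge0,\quad f(x)\ge0,\quad x^Tf(x)=0 .$$

This problem is equivalent to the equations $\Psi(x)=0$ of Evtushenko and Purtov [8], where

$$\Psi_i(x)=2x_if_i(x)-\big(\min(0,x_i+f_i(x))\big)^2 . \tag{1}$$

Since $\Psi$ is continuously differentiable when $f$ is, the ordinary Newton method applies, with no estimate of the active set. We consider degenerate solutions, at which some index is *biactive*: $x_i^*=f_i(x^*)=0$. The matrix $\Psi'(x^*)$ is then singular.

Oberlin and Wright [20] showed that Newton's method still converges from a starlike domain if $\Psi$ is 2-regular in some null direction. They also showed that overrelaxing alternate steps makes the linear rate as fast as desired. The domain may, however, miss a set of directions of positive measure. For which complementarity problems does the method converge from almost every direction?

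The answer is easiest to state when the variables with $x_i^*>0$ can be eliminated from the linearized problem. This leaves a square matrix $M$ indexed by the biactive set. Call an index set $B$ a *block* if the principal submatrix $M_B$ is irreducible and the rows in $B$ have no nonzero entries outside $B$. Suppose $\det(I+M)\ne0$. We prove the following for every $f$ with strongly semismooth derivative.

- Newton's method always converges to $x^*$, with rate $1/2$, from a nonempty starlike domain.
- This domain contains almost every direction, unless there are a block $B$, a set $J\subseteq B$, and a sign $\lambda$ such that
$$\det M_{S\triangle J}=\lambda(-1)^{|S|}\det M_S\qquad\text{for all }S\subseteq B. \tag{2}$$
Here $\triangle$ denotes symmetric difference.
- The exception cannot be removed. If (2) holds, then for $f(x)=Mx$ the Newton matrix is singular on an open cone.

Identity (2) is very restrictive. It forces $|\det(I+M_B)|=|\det(I-M_B)|$, so two determinants per block usually suffice to exclude it. For $J=\emptyset$ it says that all principal minors of $M_B$ of odd order vanish, as they do for the matrices arising from linear programs and bimatrix games. Nothing requires $x^*$ to be isolated.

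Theorem 2 gives the general statement, in which no elimination is needed. If a certain submatrix of $f'(x^*)$ is rank deficient, the theorem requires $f''(x^*)$ to avoid a proper algebraic set. All results are local. The convergence rates are those of [20]; our contribution is to determine when they apply.

Section 2 gives definitions and Section 3 reviews earlier work. Section 4 proves the main theorem, and Section 5 shows how to test its hypotheses. Section 6 treats standard classes of problems, and Section 7 gives examples.

## 2 Definitions and Properties

Throughout, $f$ is continuously differentiable near $x^*$, and its derivative is strongly semismooth at $x^*$ [9, Definition 7.4.2]. We write $f'$ for $f'(x^*)$ and $f_i'$ for its $i$th row. For a square matrix $Q$, the principal submatrix on $S$ is $Q_S$, and $\det Q_\emptyset=1$. The graph of $Q$ has an arc $i\to j$ when $Q_{ij}\neq0$. We call $Q$ *irreducible* if this graph is strongly connected; this includes all $1\times1$ matrices.

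### 2.1 The Reformulation

Define

$$\alpha=\{i: f_i(x^*)>0\},\qquad \beta=\{i: x_i^*=f_i(x^*)=0\},\qquad \gamma=\{i:x_i^*>0\}.$$

We always assume $m:=|\beta|\ge1$. From (1),

$$\Psi_i=\tfrac12\big[(x_i+f_i)\,|x_i+f_i|-(x_i-f_i)^2\big]. \tag{3}$$

The $i$th row of $\Psi'(x^*)$ is $2f_i(x^*)e_i^T$, $0$, or $2x_i^*f_i'$, according as $i\in\alpha$, $\beta$, or $\gamma$. Hence

$$N:=\ker\Psi'(x^*)=\{d:\ d_i=0\ (i\in\alpha),\ \ f_i'd=0\ (i\in\gamma)\}.$$

Its dimension is $m+r$, where

$$r:=|\gamma|-\operatorname{rank}f'_{\gamma,\beta\cup\gamma}.$$

For $i\in\beta$ we use the linear functionals

$$s_i(d)=d_i+f_i'd,\qquad c_i(d)=d_i-f_i'd .$$

### 2.2 2-regularity and Starlike Domains

The space $\ker\Psi'(x^*)^T$ has a basis consisting of the $e_i$, $i\in\beta$, and vectors $\nu_1,\dots,\nu_r$ supported on $\alpha\cup\gamma$. The $\gamma$-parts of the $\nu_j$ are linearly independent, because the $\alpha$-rows of $\Psi'(x^*)$ are.

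Let $A(d)$ be the $(m+r)\times n$ matrix obtained by multiplying the directional derivative $(\Psi')'(x^*;d)$ on the left by the transposes of these basis vectors. By (3), its first $m$ rows are the functionals

$$|s_i(d)|\,s_i-c_i(d)\,c_i,\qquad i\in\beta. \tag{4}$$

**Definition 1 (2-regularity).** A vector $d\in\mathbb R^n$ is *2-regular* if $A(d)|_N$ is nonsingular. In that case $g(d)$ denotes the unique vector in $N$ with $A(d)g(d)=A(d)d$. We say that *$2^{ae}$-regularity* holds if almost every $d\in N$ is 2-regular.

The zero vector is not 2-regular. If $d\in N$ is 2-regular, then $g(d)=d$.

A *starlike domain* is an open set that contains, with each of its points, the open segment from that point to $x^*$. A direction is *excluded* if the ray from $x^*$ in that direction misses the domain. The domain is *directionally dense* if its excluded directions form a null set. It then fills a fraction of the ball $\{\|x-x^*\|<\rho\}$ that tends to 1 as $\rho\to0$.

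We use the following result as stated.

**Theorem 1 (Oberlin and Wright [20, Theorems 1–3, (35), and Section 5]).** *Suppose some $d\in N$ is 2-regular. There are starlike domains $\mathcal R$ and $\mathcal R_\omega$, $\omega\in[1,2)$, with the following properties.*

1. *Newton's method for $\Psi$, started in $\mathcal R$, is well defined and converges to $x^*$, with $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to\frac12$.*
2. *If every second step is multiplied by $\omega$ and $x_0\in\mathcal R_\omega$, the iterates converge to $x^*$, with $\|x_{2k+2}-x^*\|/\|x_{2k}-x^*\|\to\frac12(1-\frac\omega2)$.*
3. *For each of these domains, a direction $d$ is not excluded if and only if both $d$ and $g(d)$ are 2-regular.*

We say that *dense convergence* holds at $x^*$ if these domains exist and are directionally dense.

### 2.3 The Two Obstructions

For $B\subseteq\beta$, let $L_B$ be the span of the restrictions $s_i|_N$ and $c_i|_N$, $i\in B$.

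**Definition 2 (Counting condition).** The *counting condition* holds if $\dim L_B\ge|B|$ for all $B\subseteq\beta$. When it holds, a *block* is a minimal nonempty set $B$ with $\dim L_B=|B|$.

Rado's theorem [22] states that finitely many sets of vectors have linearly independent representatives if and only if, for each $k$, any $k$ of the sets together span at least $k$ dimensions. The counting condition thus says that one functional can be chosen from each pair $\{s_i,c_i\}$ so that the choices are independent on $N$.

Let $B$ be a block, and fix a basis of $L_B$. For $S\subseteq B$, let $\mu(S)$ be the determinant whose $i$th row represents $c_i|_N$ if $i\in S$, and $s_i|_N$ if $i\in B\setminus S$. By Rado's theorem, some $\mu(S)$ is nonzero.

**Definition 3 (Symmetric pair).** Let $B$ be a block and $J\subseteq B$. The pair $(B,J)$ is *symmetric* if, for some real $\lambda$,

$$\mu(B\setminus S)=\lambda(-1)^{|S\cap J|}\mu(S)\qquad\text{for all }S\subseteq B. \tag{5}$$

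Its *cone* is

$$\mathcal K(B,J)=\{d\in N:\ s_i(d)\le0\ (i\in J),\ \ s_i(d)\ge0\ (i\in B\setminus J)\}.$$

Applying (5) twice gives $\lambda^2(-1)^{|J|}=1$. Every symmetric pair therefore satisfies

$$|J|\text{ is even},\qquad \lambda=\pm1,\qquad|\mu(B)|=|\mu(\emptyset)|. \tag{6}$$

Definitions 2 and 3 involve only $f'$ and the index sets.

## 3 Prior Work

*Newton's Method at Singular Solutions.* Reddien [24] and Decker and Kelley [6] proved linear convergence from cones about the null space. For smooth equations, Griewank [11] showed that one 2-regular null direction yields a directionally dense domain. Griewank and Osborne [12] showed that a singular root lacking this regularity can repel the iterates.

Oberlin and Wright [20] extended Griewank's convergence theorem to strongly semismooth Jacobians and observed that denseness can then fail. Izmailov, Kurennoy, and Solodov [14] and Fischer, Izmailov, and Jelitte [10] treat perturbed Newton methods, the latter with applications to complementarity problems. These convergence theorems take 2-regularity as a hypothesis.

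*Regularity Conditions for the NCP.* The closest earlier result is [20, Theorem 6]. It gives dense convergence under three conditions, one of which is that every nonzero $d\in N$ be 2-regular. This is impossible when $m\ge3$. Indeed, $\dim N\ge3$, so for any $i\in\beta$ some nonzero $d\in N$ has $s_i(d)=c_i(d)=0$, and row (4) vanishes.

The quasi-regularity condition of Izmailov and Solodov [15] involves one determinant for each of the $2^m$ partitions of $\beta$. For $m=1$, such conditions are related to b-regularity in [15] and [20, Section 6.5]. We know of no earlier characterization for general $m$. Other algorithms attain superlinear convergence at degenerate solutions under suitable assumptions [15, 17]; our subject is the plain and overrelaxed Newton iteration for (1).

*Rigidity and Principal Minors.* Pollaczek-Geiringer [21] and Laman [16] characterized independence of squared distances in the plane by a count. Lovász and Yemini [19] derived this from a theorem of Lovász [18] on generic hyperplane sections; see Raz and Wigderson [23] for algorithms. Bernstein [2] treated products of two linear forms in separate sets of variables. Theorem 3 below allows arbitrary pairs of linear forms. The count must then be supplemented by the symmetry condition.

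Our proof uses the polynomial $\det(\operatorname{diag}t-Q)$ and the corresponding adjugate. These are standard tools for comparing matrices with equal principal minors [1, 13]. The deterministic test in Section 5 relies on an algorithm of Chatterjee, Ghosh, Gurjar, and Raj [4].

## 4 Convergence of Newton's Method to a Degenerate Solution

**Assumption 1.** *Either $r=0$, or $f$ is twice differentiable at $x^*$ and $f''(x^*)\notin\mathcal Z$.*

The set $\mathcal Z$, defined in Subsection 4.3, is a proper algebraic subset of the space of second derivatives. It depends only on $x^*$, $f(x^*)$, and $f'(x^*)$.

**Theorem 2.** *Let $x^*$ solve $\mathrm{NCP}(f)$, with $\beta\neq\emptyset$ and the derivative of $f$ strongly semismooth at $x^*$. Suppose Assumption 1 holds.*

*(a) If the counting condition fails, no vector is 2-regular. If it holds, then 2-regularity fails throughout the cone of each symmetric pair, and holds at almost every other point of $N$.*

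*(b) If the counting condition holds and there is no symmetric pair, then dense convergence holds. The excluded directions lie in the zero set of a nonzero homogeneous polynomial.*

*(c) Suppose the $s_i$, $i\in\beta$, are linearly independent on $N$. Then the counting condition holds, and the domains of Theorem 1 exist and are nonempty. Moreover, the following are equivalent:*

- *(i) there is no symmetric pair;*
- *(ii) $2^{ae}$-regularity holds;*
- *(iii) dense convergence holds, and almost no direction of $N$ is excluded.*

If the matrix with rows $e_i^T$ $(i\in\alpha)$, $e_i^T+f_i'$ $(i\in\beta)$, and $f_i'$ $(i\in\gamma)$ is nonsingular, then $r=0$ and part (c) applies. Thus one nonzero determinant already guarantees a starlike domain of convergence.

The proof occupies the rest of this section.

### 4.1 Preliminaries

The following lemma is essentially known; see [1, 13].

**Lemma 1.** *Let $Q$ be irreducible, and let $\varphi(t)$ and $Y(t)$ be the determinant and the adjugate of $\operatorname{diag}t-Q$.*

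*(a) For each $w\ne0$, every component of $Y(t)w$ is a nonzero polynomial.*

*(b) The polynomial $\varphi$ is irreducible over $\mathbb C$ and divides no entry of $Y$.*

*Proof.* The polynomial $\varphi$ has degree exactly one in each variable, while $Y_{ij}$ involves neither $t_i$ nor $t_j$.

(a) Fix $i$. Take a shortest path $i=i_0\to\dots\to i_k=j$ from $i$ to the support of $w$, allowing $k=0$. Let $P$ be its vertex set. Consider the coefficient of the monomial $\prod_{l\notin P}t_l$ in $\sum_lY_{il}w_l$.

Terms with $l\notin P$ contribute nothing, since $Y_{il}$ does not involve $t_l$. Terms with $l\in P\setminus\{j\}$ have $w_l=0$. The coefficient is therefore $\pm w_j$ times the minor of $Q$ with rows $i_0,\dots,i_{k-1}$ and columns $i_1,\dots,i_k$. Since the path is shortest, this submatrix is triangular with nonzero diagonal.

(b) By (a), every $Y_{ij}$ is nonzero. It does not involve $t_i$, so $\varphi$ does not divide it.

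Suppose $\varphi=\varphi_1\varphi_2$ with nonconstant factors. The factors involve disjoint sets of variables. Take $t_i$ occurring in the first and $t_j$ in the second. Then

$$\partial_i\varphi\,\partial_j\varphi-\varphi\,\partial_i\partial_j\varphi=0 .$$

By Jacobi's identity for minors of the adjugate, the left-hand side equals $Y_{ij}Y_{ji}$, which is nonzero. ∎

### 4.2 An Independence Theorem

In this subsection $V$ is any finite-dimensional real vector space and $\beta$ is any finite set. For $i\in\beta$, let $U_i:V\to\mathbb R^2$ be linear, and let $W_i$ be a nonsingular $2\times2$ matrix. For $d\in V$, define functionals on $V$ by

$$\ell_i^d(h)=(U_id)^TW_i\,U_ih .$$

When $W_i$ is symmetric, $\ell_i^d$ is the derivative at $d$ of the quadratic form $\frac12(U_id)^TW_iU_id$.

Let $L_B$ be the span of the components of the $U_i$, $i\in B$. Define the counting condition and blocks as in Definition 2. For a block $B$, fix a basis of $L_B$ and set

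$$\chi_B(y)=\det\,[\,y_i^TU_i\,]_{i\in B},\qquad y=(y_i)_{i\in B},\quad y_i\in\mathbb R^2 .$$

By Rado's theorem this multilinear form is nonzero. Write $(a,b)^\perp=(b,-a)$. Call $B$ *exceptional* if the two polynomials

$$\chi_B\big((W_i^Tz_i)_{i\in B}\big)\qquad\text{and}\qquad\chi_B\big((z_i^\perp)_{i\in B}\big) \tag{7}$$

in the variables $z_i\in\mathbb R^2$ are proportional.

This property is unchanged if we change coordinates in any of the planes $\mathbb R^2$ and transform $W_i$ accordingly. The reason is that $(Pz)^\perp=(\det P)P^{-T}z^\perp$ for every nonsingular $2\times2$ matrix $P$.

**Theorem 3.** *Suppose the counting condition holds. Then the blocks are pairwise disjoint. If a block $B$ is exceptional, the $\ell_i^d$, $i\in B$, are linearly dependent for every $d$. If no block is exceptional, the $\ell_i^d$, $i\in\beta$, are linearly independent for almost every $d\in V$.*

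*If the counting condition fails, the $\ell_i^d$, $i\in\beta$, are dependent for every $d$.*

*Proof.* The last statement holds because $\ell_i^d\in L_B$ for $i\in B$. Assume the counting condition from now on.

*Step 1: Exceptional blocks.* Let $B$ be a block and put $z_i=U_id$. The functionals $(z_i^\perp)^TU_i$, $i\in B$, all vanish at $d$. If they formed a basis of $L_B$, every $z_i$ would be zero, and so would the functionals themselves. Hence the second polynomial in (7) vanishes at $(U_id)_{i\in B}$. If $B$ is exceptional, so does the first, and its value is the determinant of the $\ell_i^d$, $i\in B$.

*Step 2: Coordinates.* Apply Rado's theorem, interchanging the components of some $U_i$ if necessary. We obtain coordinates $(u,v)$ on $V$, with $u\in\mathbb R^\beta$, in which

$$U_id=\big(u_i,\ (Qu+Ev)_i\big) \tag{8}$$

for some matrices $Q$ and $E$.

We have $\dim L_B=|B|$ exactly when no arc of the graph of $Q$ leaves $B$ and the rows of $E$ in $B$ vanish. A nonempty set with these properties contains a strongly connected component with the same properties. The blocks are therefore exactly the components having these properties. In particular they are disjoint.

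Put $(p_i,q_i)=(U_id)^TW_i$. The coefficients of $u$ in the functionals $\ell_i^d$ form the matrix $\operatorname{diag}p+(\operatorname{diag}q)Q$. Its determinant is the product, over all strongly connected components $B$, of

$$\Delta_B(d)=\det\big(\operatorname{diag}p_B+(\operatorname{diag}q_B)Q_B\big).$$

Assume that no block is exceptional. It suffices to show that each $\Delta_B$ is a nonzero polynomial, and for this we may evaluate it at complex points.

Fix a component $B$, and apply the notation of Lemma 1 to $Q_B$. Write

$$(Qu+Ev)_B=Q_Bu_B+w,$$

where $w$ is a linear function of the coordinates other than $u_B$. Whenever

$$(\operatorname{diag}t-Q_B)\,u_B=w, \tag{9}$$

we have $U_id=u_i(1,t_i)$ for $i\in B$. Hence

$$\Delta_B(d)=\kappa(t)\prod_{i\in B}u_i , \tag{10}$$

where $\kappa(t)$ is the same determinant formed with $(p_i,q_i)=(1,t_i)W_i$.

The polynomial $\kappa$ has degree at most one in each $t_i$. It is nonzero, since the determinant is a nonzero multilinear form in the pairs $(p_i,q_i)$ and each $W_i$ is nonsingular.

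*Step 3: Components that are not blocks.* Here $w$ is not identically zero. Fix the other coordinates so that $w\ne0$. By Lemma 1(a), there is a $t$ at which $\varphi$, $\kappa$, and all components of $Yw$ are nonzero. Then $u_B=Y(t)w/\varphi(t)$ satisfies (9), and (10) is nonzero.

*Step 4: Blocks.* Here $w\equiv0$. Use the basis $(u_i)_{i\in B}$ of $L_B$. At $z_i=(1,t_i)$, the polynomials in (7) become $\kappa(t)$ and $\varphi(t)$. Since $B$ is not exceptional, they are not proportional. Comparing degrees in each variable shows that $\varphi$ does not divide $\kappa$.

Fix $j\in B$. By Lemma 1(b), $\varphi$ is irreducible and does not divide $\kappa\prod_{i\in B}Y_{ij}$. By the Nullstellensatz, this product is nonzero at some complex zero $t$ of $\varphi$. Let $u_B$ be the $j$th column of $Y(t)$. Then (9) holds with $w=0$, and (10) is nonzero. ∎

**Remark 1.** If the $W_i$ are skew-symmetric, every block is exceptional. Independence is then equivalent to $|B|\le\dim L_B-1$ for all nonempty $B$. This is Lovász's theorem [18] in the case of lines.

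Next, let $V$ be the space of placements of a simple graph in the plane, let $U_id$ be the vector along edge $i$, and let $W_i=I$. Rotation of the plane through a right angle acts linearly on each $L_B$. Hence the polynomials in (7) are proportional, and the same count applies. For a connected edge set on $k$ vertices it reads $|B|\le2k-3$, which is Laman's theorem [16, 21].

### 4.3 The Smooth Pieces

We return to the NCP and suppose that $r=0$ or that $f$ is twice differentiable at $x^*$. The last $r$ rows of $A(d)$ are then linear in $d$, since $\Psi_i=2x_if_i$ near $x^*$ for $i\in\alpha\cup\gamma$.

For $\sigma\in\{\pm1\}^\beta$, define $A_\sigma(d)$ by replacing $|s_i(d)|$ with $\sigma_is_i(d)$ in (4). Then $A_\sigma$ is linear, and $A(d)=A_\sigma(d)$ whenever $\sigma_is_i(d)\ge0$ for all $i$. Fix a basis of $N$ and put

$$\Pi_\sigma(d)=\det\big(A_\sigma(d)|_N\big).$$

This is a homogeneous polynomial on $\mathbb R^n$.

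Call $\sigma$ *admissible* if the counting condition holds and no pair $(B,\{i\in B:\sigma_i=-1\})$ is symmetric. When $r>0$, hold $x^*$, $f(x^*)$, and $f'(x^*)$ fixed. Let $\mathcal Z$ be the set of second derivatives for which $\Pi_\sigma$ vanishes identically on $N$ for some admissible $\sigma$.

**Lemma 2.** *If $(B,J)$ is symmetric and $d\in\mathcal K(B,J)$, the functionals (4) with $i\in B$ are dependent on $N$. If $r=0$, no $\Pi_\sigma$ with $\sigma$ admissible vanishes identically on $N$. If $r>0$, then $\mathcal Z$ is a proper algebraic set.*

*Proof.* Apply Theorem 3 with $V=N$, $U_i=(s_i,c_i)$, and $W_i=\operatorname{diag}(\sigma_i,-1)$. For a block $B$, let $J=\{i\in B:\sigma_i=-1\}$. At $z_i=(1,t_i)$, the coefficients of $\prod_{i\in S}t_i$ in the two polynomials (7) are

$$(-1)^{|S|+|J\setminus S|}\mu(S)\qquad\text{and}\qquad(-1)^{|B\setminus S|}\mu(B\setminus S).$$

Thus $B$ is exceptional exactly when (5) holds. This proves the first two claims. It also shows that, for admissible $\sigma$, the first $m$ rows of $A_\sigma(d)|_N$ are independent for some nonzero $d\in N$.

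Let $r>0$. For $d,h\in N$, the last $r$ components of $A_\sigma(d)h$ are

$$H_j(d,h)=2\sum_{i\in\gamma}(\nu_j)_i\,x_i^*\,f_i''(x^*)[d,h],\qquad j=1,\dots,r.$$

The $\gamma$-parts of the $\nu_j$ are independent. Hence every $r$-tuple of symmetric bilinear forms on $N$ arises from some $f''(x^*)$.

Since $d\ne0$, we can choose these forms so that the functionals $H_j(d,\cdot)$ complete the first $m$ rows to a basis. The condition $\Pi_\sigma|_N\equiv0$ therefore defines a proper algebraic set of second derivatives. The set $\mathcal Z$ is a finite union of such sets. ∎

### 4.4 The Excluded Directions

The first Newton step may carry the iterate from one smooth piece to another. The next result controls these transitions.

**Proposition 1.** *Suppose that $r=0$ or that $f$ is twice differentiable at $x^*$. If no $\Pi_\sigma$ vanishes identically on $N$, then the domains of Theorem 1 exist, and their excluded directions lie in the zero set of a nonzero homogeneous polynomial.*

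*Proof.* Let $\Pi=\prod_\sigma\Pi_\sigma$. This polynomial is not identically zero on $N$, and every $d$ with $\Pi(d)\ne0$ is 2-regular. Thus Theorem 1 applies.

By Cramer's rule, there are homogeneous polynomial maps $G_\sigma:\mathbb R^n\to N$ with

$$A_\sigma(d)G_\sigma(d)=\Pi_\sigma(d)A_\sigma(d)d .$$

Define

$$\Theta(d)=\Pi(d)\prod_\sigma\Pi\big(G_\sigma(d)\big).$$

If $d\in N$ and $\Pi(d)\ne0$, then $G_\sigma(d)=\Pi_\sigma(d)d$ for every $\sigma$. Homogeneity gives $\Theta(d)\ne0$, so $\Theta$ is a nonzero homogeneous polynomial.

Now let $d\in\mathbb R^n$ satisfy $\Theta(d)\ne0$, and choose $\sigma$ with $A(d)=A_\sigma(d)$. Then $d$ is 2-regular and $g(d)=G_\sigma(d)/\Pi_\sigma(d)$. Hence $\Pi(g(d))\ne0$, so $g(d)$ is 2-regular as well. By Theorem 1, $d$ is not excluded. ∎

### 4.5 Proof of Theorem 2

(a) The restrictions to $N$ of the rows (4) with $i\in B$ lie in $L_B$. This proves the first statement.

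Suppose the counting condition holds. Failure of 2-regularity on the cones follows from Lemma 2. If $d\in N$ lies in none of the cones, choose $\sigma$ with $\sigma_is_i(d)\ge0$ for all $i$. Then $\sigma$ is admissible, and $d$ is 2-regular unless $\Pi_\sigma(d)=0$. By Lemma 2 and Assumption 1, these finitely many zero sets are null in $N$.

(b) Every $\sigma$ is admissible, so Lemma 2 and Proposition 1 apply.

(c) Independence of the $s_i$ gives the counting condition. Since the blocks are disjoint, we can choose $\sigma$ with exactly one negative sign in each block. By (6), $\sigma$ is admissible.

The cone $\{d\in N:\sigma_is_i(d)>0\text{ for all }i\}$ is nonempty and open in $N$. It therefore contains a $d$ with $\Pi_\sigma(d)\ne0$. This $d$ is 2-regular and $g(d)=d$, so it is not excluded.

Parts (a) and (b) show that (i) implies (iii). Theorem 1 shows that (iii) implies (ii). Finally, every cone $\mathcal K(B,J)$ has nonempty interior in $N$, so (ii) implies (i) by part (a). ∎

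For affine $f$, the obstructions make the Newton matrix itself singular.

**Proposition 2.** *Let $f$ be affine. Then $\Psi'(x^*+d)$ is singular for all small $d$ in the cone of a symmetric pair. If the counting condition fails, it is singular for all small $d\in N$.*

*Proof.* For small $d\in N$, the rows of $\Psi'(x^*+d)$ in $\alpha$ and $\gamma$ are multiples of $e_i^T$ and $f_i'$, respectively. They vanish on $N$. The rows in $\beta$ are exactly (4). In both cases their rank on $N$ is less than $m\le\dim N$. ∎

## 5 Testing the Criterion

Condition (5) involves exponentially many minors and exponentially many candidates $J$. Neither family has to be enumerated.

We use the result of [4] that one can decide, in deterministic polynomial time, whether two rational square matrices have the same corresponding principal minors of all orders. Call such matrices *equivalent*. A simple randomized alternative is to compare $\det(\operatorname{diag}t+Q)$ for the two matrices $Q$ at a random $t$.

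**Theorem 4.** *Given $\alpha,\beta,\gamma$ and a rational matrix $f'$, one can decide in deterministic polynomial time whether the counting condition holds and, if so, whether a symmetric pair exists.*

*Proof.* Matroid intersection [7] either finds independent representatives of the pairs $\{s_i|_N,c_i|_N\}$ or shows that there are none. In the first case, compute the coordinates (8). The blocks are found from the strongly connected components of $Q$.

Fix a block $B$ and let $C=Q_B$. Let $S_0\subseteq B$ be the set of indices whose representative is $c_i$. In the basis of representatives, $\mu(S_0\triangle S)=\det C_S$. Hence (5) holds exactly when, for some nonzero $\lambda'$,

$$\det C_{B\setminus S}=\lambda'(-1)^{|S\cap J|}\det C_S\qquad\text{for all }S\subseteq B.$$

Taking $S=\emptyset$ gives $\lambda'=\det C$. Let $D_J$ be diagonal, with entries $-1$ on $J$ and $1$ elsewhere. Jacobi's identity $\det C_{B\setminus S}=\det C\,\det(C^{-1})_S$ now gives

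$$(B,J)\text{ is symmetric}\iff C\text{ is nonsingular and }C^{-1}\text{ is equivalent to }D_JC. \tag{11}$$

Suppose $C$ is nonsingular. We maintain a system of linear equations over $\mathbb F_2$, initially empty, satisfied by the indicator vector of every $J$ for which $(B,J)$ is symmetric. Repeat the following steps.

1. If the system is inconsistent, report that $B$ has no symmetric pair. Otherwise choose a solution $J$.
2. Test (11). If it holds, return $(B,J)$.
3. Delete indices one at a time for as long as the corresponding principal submatrices of $C^{-1}$ and $D_JC$ remain inequivalent. The resulting minimal set $S$ satisfies $\det(C^{-1})_S\ne(-1)^{|S\cap J|}\det C_S$.
4. If $|\det(C^{-1})_S|\ne|\det C_S|$, report that $B$ has no symmetric pair. Otherwise both numbers are nonzero, and their ratio prescribes the parity of $|S\cap J|$. Add this equation to the system.

Each new equation is violated by a solution of the previous system. It therefore lowers the dimension of the solution space or makes the system inconsistent. There are $O(|B|)$ rounds, each using polynomially many equivalence tests. ∎

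By comparison, recognizing the matrices that correspond to strong regularity or to b-regularity is co-NP-complete [3, 5].

## 6 Application to Special Cases of the NCP

### 6.1 Strongly Regular and b-regular Solutions

Suppose that $f'_{\gamma,\gamma}$ is nonsingular, and define the *reduced matrix*

$$M=f'_{\beta,\beta}-f'_{\beta,\gamma}(f'_{\gamma,\gamma})^{-1}f'_{\gamma,\beta}.$$

Then $r=0$, the components $d_\beta$ are coordinates on $N$, and $f_i'd=(Md_\beta)_i$ for $d\in N$ and $i\in\beta$. The counting condition is automatic. By Step 2 in the proof of Theorem 3, the blocks are those described in Section 1.

Symmetry of $(B,J)$ is equivalent to (2). To see this, use $U_id=(d_i,f_i'd)$. In these coordinates $W_i^T(a,b)$ is $2(b,a)$ for $i\notin J$ and $-2(a,b)$ for $i\in J$. Put $z_i=(a_i,b_i)$ in (7). Up to constant factors, the coefficients of $\prod_{i\in S}a_i\prod_{i\in B\setminus S}b_i$ in the two polynomials are $\det M_{S\triangle J}$ and $(-1)^{|S|}\det M_S$. This gives (2), and applying (2) twice shows that $\lambda=\pm1$.

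Strong regularity [25] means that $f'_{\gamma,\gamma}$ is nonsingular and all principal minors of $M$ are positive. For b-regularity, these minors need only be nonzero.

**Theorem 5.** *Consider degenerate solutions at which $f'_{\gamma,\gamma}$ is nonsingular and the derivative of $f$ is strongly semismooth.*

*(a) Fix $M$ with $\det(I+M)\ne0$. At every such solution with reduced matrix $M$, the domains of Theorem 1 are nonempty. Newton's method has a directionally dense starlike domain of convergence at all these solutions if and only if no pair $(B,J)$ satisfies (2).*

*(b) Dense convergence holds if $|\det(I+M_B)|\ne|\det(I-M_B)|$ for every block $B$.*

*(c) Suppose all principal minors of $M$ are nonnegative. Then there is no symmetric pair if and only if every block has a nonzero principal minor of odd order. In particular, dense convergence holds at every strongly regular solution.*

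*(d) Suppose every block has a nonzero principal minor of odd order, as happens at a b-regular solution. Then dense convergence holds for the equivalent problem $\mathrm{NCP}(\tau f)$ for all $\tau>0$, with at most $2^{m-1}-1$ exceptions.*

*Proof.* (a) The $s_i$ are independent on $N$, so Theorem 2(c) gives nonemptiness and sufficiency. For necessity, take $f(x)=Mx$ and $x^*=0$. Then $N=\mathbb R^m$. By Proposition 2 and homogeneity, $\Psi'$ is singular throughout a cone with nonempty interior.

(b) In the basis $(d_i)_{i\in B}$ we have $\mu(\emptyset)=\det(I+M_B)$ and $\mu(B)=\det(I-M_B)$. Apply (6) and Theorem 2(b).

(c) Write $\det(I\pm M_B)=e\pm o$, where $e\ge1$ and $o\ge0$ are the sums of the principal minors of even and odd order. If $o>0$, then $|e-o|<e+o$, and (6) excludes symmetry. If $o=0$, then (2) holds with $J=\emptyset$.

(d) The reduced matrix of $\tau f$ is $\tau M$. The hypothesis excludes $J=\emptyset$. For $J\ne\emptyset$, taking $S=\emptyset$ in (2) gives $\tau^{|J|}|\det M_J|=1$. This determines at most one $\tau$ for each nonempty set $J$ of even size. ∎

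### 6.2 Monotone Problems

We now allow $f'_{\gamma,\gamma}$ to be singular. The solution is *semistable* if $d=0$ is the only vector in $N$ satisfying

$$d_i\ge0,\quad f_i'd\ge0,\quad d_i\,f_i'd=0\qquad(i\in\beta). \tag{12}$$

For affine $f$, this says that $x^*$ is isolated. Note that (12) is equivalent to $s_i(d)=|c_i(d)|$ for all $i\in\beta$.

**Theorem 6.** *Let $x^*$ be a degenerate solution at which the derivative of $f$ is strongly semismooth, and suppose $d^Tf'd\ge0$ for all $d$.*

*(a) If $r=0$, then Theorem 2(c) applies. A symmetric pair exists if and only if some block $B$ satisfies $\sum_{i\in B}d_i\,f_i'd=0$ for all $d\in N$.*

*(b) If $x^*$ is semistable, dense convergence holds.*

*(c) If $f$ is affine and $x^*$ is an extreme point of the solution set, then $r=0$. Hence Newton's method converges to $x^*$ from a nonempty starlike domain.*

*Proof.* Let $N_0$ consist of the vectors $d$ supported on $\gamma$ with $(f'd)_{\beta\cup\gamma}=0$. These are the $d\in N$ at which all $s_i$ and $c_i$ vanish.

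Suppose $d$ is supported on $\gamma$ and either $f'd$ or $f'^Td$ vanishes on $\gamma$. Then $d^Tf'd=0$, and semidefiniteness gives $f'd=-f'^Td$. Thus $N_0$ is also the set of $d$ supported on $\gamma$ with $(f'^Td)_{\beta\cup\gamma}=0$. It follows that $\dim N_0=r$.

For $d\in N$ we also have

$$\|s(d)\|^2-\|c(d)\|^2=4\,d^Tf'd\ge0. \tag{13}$$

(a) If $d\in N$ and $s(d)=0$, then (13) gives $d\in N_0=\{0\}$. Hence $s:N\to\mathbb R^\beta$ is an isomorphism, and $c=Qs$ on $N$ with $\|Q\|_2\le1$.

If $(B,J)$ is symmetric, (6) gives $|\det Q_B|=1$. All singular values of $Q_B$ are at most 1, so $Q_B$ is orthogonal. Conversely, if $Q_B$ is orthogonal, then $(B,\emptyset)$ is symmetric by (11). Since $c_B=Q_Bs_B$ for a block, orthogonality is equivalent to the stated identity.

(b) Every vector in $N_0$ satisfies (12), so $r=0$. Suppose $Q_B$ is orthogonal for some block $B$. The map $y\mapsto|Q_By|$, with absolute values taken componentwise, sends the nonnegative part of the unit sphere into itself. By Brouwer's theorem it has a fixed point $y$.

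Choose $d\in N$ with $s(d)$ equal to $y$ on $B$ and zero elsewhere. By (13), $c(d)$ also vanishes outside $B$. Hence $s(d)=|c(d)|$, contradicting semistability. There is thus no symmetric pair, and Theorem 2(b) applies.

(c) If $d\in N_0$, then $x^*\pm\varepsilon d$ are solutions for small $\varepsilon$. At an extreme point this forces $N_0=\{0\}$. ∎

In particular, dense convergence holds for every monotone linear complementarity problem whose solution is unique and degenerate.

## 7 Results on Simple NCPs

### 7.1 The Test Problems of Oberlin and Wright

Table 1 applies the criterion to the test problems of [20, Appendix C] that have $\beta\ne\emptyset$ and $r=0$. The counting condition holds in each case.

**Table 1** Blocks and symmetric pairs.

| Problem | $x^*$ | Blocks | $M_B$ | Symmetric pair |
|---|---|---|---|---|
| quarquad | $(0,1)$ | $\{1\}$ | $4$ | none |
| affknot2 | $(0,1)$ | $\{1\}$ | $-1$ | none |
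| DIS64 | $(0,0)$ | $\{2\}$ | $-1$ | none |
| ne-hard | $(0,0,\sqrt{200})$ | $\{1\}$ | $1$ | none |
| doubleknot | $(1,0,0,1)$ | $\{3\}$ | $1$ | none |
| affknot1 | $(0,1)$ | $\{1\}$ | undefined; $c_1=-s_1$ on $N$ | $(\{1\},\emptyset)$ |
| quad1 | $(1,0)$ | $\{2\}$ | $0$ | $(\{2\},\emptyset)$ |
| quad2 | $(0,0)$ | $\{1\},\{2\}$ | $0,\ 1$ | $(\{1\},\emptyset)$ |

Dense convergence holds for the first five problems. For the last three, Theorem 2(a) recovers the half-spaces of $N$ on which [20] found that 2-regularity fails. These conclusions agree with [20, Table 1]. Section 6.5 of that paper describes doubleknot as strongly regular but not $2^{ae}$-regular; Theorem 5(c) shows that the table entry is the correct one.

### 7.2 A b-regular Solution That Repels Newton's Method

By Theorem 5(d), b-regularity implies dense convergence when $m=1$. For $m=2$ it does not, and the iterates can move away from the solution through nonsingular Newton steps. Let

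$$f(x)=\begin{bmatrix}\frac13(4x_1+5x_2)+15x_1x_2+13x_2^2\\[2pt] \frac13(5x_1+4x_2)-9x_1^2-7x_1x_2\end{bmatrix},\qquad x^*=0. \tag{14}$$

The principal minors of $M=f'(0)$ are $\frac43,\frac43,-1$, so $x^*$ is b-regular. Identity (2) holds with $B=J=\{1,2\}$ and $\lambda=-1$.

**Proposition 3.** *For (14) there are a nonempty open cone $\Gamma$ and a number $\delta>0$ with the following property. From every starting point in $\Gamma$ of norm at most $\delta$, Newton's method for $\Psi$ is well defined until it leaves the ball of radius $\delta$, and it leaves that ball after finitely many steps.*

*Proof.* Let $u=(-2,1)$ and $v=(1,-5)$. Both $(I+M)u$ and $(I+M)v$ have negative components. Hence $\Psi_i=-(x_i^2+f_i^2)$ for small $x$ in narrow cones about $u$ and $v$. On these cones,

$$-\tfrac95\Psi_1=q+(\text{terms of degree}\ge3),\qquad\tfrac32(\Psi_2-\Psi_1)=p+(\text{terms of degree }4),$$

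where

$$q=5x_1^2+8x_1x_2+5x_2^2,\qquad p=45x_1^3+131x_1^2x_2+155x_1x_2^2+65x_2^3 .$$

The Newton map $T$ of the system $(q,p)$ is homogeneous of degree one. By Euler's identity it is determined by

$$q'(x)T(x)=q(x),\qquad p'(x)T(x)=2p(x).$$

Direct calculation gives the following values.

| $x$ | $q$ | $q'$ | $p$ | $p'$ | $T(x)$ |
|---|---|---|---|---|---|
| $u$ | $9$ | $(-12,-6)$ | $-81$ | $(171,99)$ | $v/2$ |
| $v$ | $90$ | $(-30,-42)$ | $-4860$ | $(2700,3456)$ | $5u$ |

At both points $q'$ and $p'$ are independent, and $T^2(u)=\frac52u$.

Let $h=u-T(u)=(-\frac52,\frac72)$. Differentiating the Newton equations gives

$$\begin{bmatrix}q'(u)\\p'(u)\end{bmatrix}T'(u)=\begin{bmatrix}h^Tq''(u)\\h^Tp''(u)\end{bmatrix}=\begin{bmatrix}3&15\\-54&-270\end{bmatrix}.$$

Thus $T'(u)$ has rank one. Since $T'(u)u=T(u)$, its range is the line through $T(u)$. The map that $T$ induces on directions therefore has derivative zero at $u$, and the same is true of $T^2$.

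Let $\Gamma$ be the cone of nonzero vectors making an angle less than $\varepsilon$ with $u$. For small $\varepsilon$, every $x\in\Gamma$ satisfies

$$\angle\big(T^2(x),u\big)\le\varepsilon/2,\qquad\|T^2(x)\|\ge\tfrac94\|x\|.$$

Newton's method is unchanged by a constant nonsingular transformation of the equations. Dividing the two transformed Newton equations by $\|x\|$ and $\|x\|^2$ shows that the Newton map of $\Psi$ is well defined and equals $T(x)+O(\|x\|^2)$, uniformly for small $x$ in narrow cones about $u$ and $v$.

Hence, for small $\delta$, two Newton steps take each $x\in\Gamma$ with $\|x\|\le\delta$ to a point of $\Gamma$ with norm at least $2\|x\|$. Repeating this proves the claim. ∎

The failure depends on the scaling of $f$. For the matrix of (14),

$$\det(I\pm\tau M)=1\pm\tfrac83\tau-\tau^2 .$$

By Theorem 5(b), dense convergence holds for $\mathrm{NCP}(\tau f)$ for every positive $\tau\ne1$.
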